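# Clustering in Low Dimensions with Centers from the Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study clustering of $n$ points in a normed space of constant dimension $d$, where the centers must be chosen among the points. Every point pays its own, arbitrary, non-decreasing function of its distance to the nearest center. For integer costs, we show that local search finds at most $(1+\varepsilon)k$ centers that cost *no more* than the best $k$ centers. The running time is $n^{O(1/\varepsilon^{d+1})}$ times a polynomial in the bit length of the costs. For the maximization version, known as $k$-service, we get a $(1-\varepsilon)$-approximation with $k$ centers, which answers a question of Backurs and Har-Peled. For the Euclidean norm we reduce its running time to $2^{\varepsilon^{-O(d)}}n^{O(1)}$.

Constant doubling dimension does not suffice for these results. There, $k$-service with a common service function has an approximation scheme running in $n^{O(\log n)}$ time for fixed $\varepsilon$. Under the Satisfiability Hypothesis, any constant ratio above $1-1/e$ requires $n^{(\log n)^{1-o(1)}}$ time, even for Euclidean point sets of doubling dimension at most four (and unbounded ambient dimension).

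## 1. Introduction

In most formulations of clustering, one picks $k$ centers, and each point is charged or rewarded according to its distance from the nearest one. For $k$-median and $k$-means the charge varies smoothly with the distance, so a center can be moved slightly at little cost. Many objectives offer no such slack. A client is either within range of a transmitter or not, and a fairness rule may entitle every client to a center within a prescribed radius.

**Centers from the input.** Backurs and Har-Peled [BH20] introduced the $k$-service problem, in which each client earns an arbitrary non-increasing function of its distance to the centers. They gave an approximation scheme running in $(n/\varepsilon)^{O(d/\varepsilon^{d+1})}$ time when the centers may lie anywhere in $\mathbb R^d$. They asked whether this is possible for $d>2$ when the centers must be input points, as in exemplar-based clustering [GK10].

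There are two reasons to expect a negative answer. Their analysis needs auxiliary centers that separate a Voronoi diagram, and they note that these cannot be taken from the input in $\mathbb R^3$. Moreover, if the centers must come from an arbitrary given list of sites, then covering by unit balls is APX-hard in $\mathbb R^3$ [CG14, BCM26]. We show that both obstacles disappear when every client is also a site.

**Formal problem statement.** The input is a metric space $F$ of $n$ *sites*, a set $P\subseteq F$ of *clients*, and an integer $1\le k\le n$. The main case is $F=P$. A solution is a set $C\subseteq F$ of at most $k$ centers.

- In the *$k$-cost* problem, each client $p$ has a non-decreasing function $\psi_p\ge 0$, and we minimize $\mathrm{cost}(C)=\sum_{p\in P}\psi_p(\mathsf d(p,C))$.
- In the *$k$-service* problem, each client $p$ has a non-increasing function $\varphi_p\ge 0$, and we maximize the *profit* $\rho(C)=\sum_{p\in P}\varphi_p(\mathsf d(p,C))$.

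**Our results.** Let $d$ be a constant.

1. *Arbitrary costs, in any norm on $\mathbb R^d$.* For integer costs, local search with exchanges of size $O(1/\varepsilon^{d+1})$ reaches the optimal $k$-cost using at most $(1+\varepsilon)k$ centers (Theorem 4.2). It also gives a $(1-\varepsilon)$-approximation for $k$-service in $n^{O(1/\varepsilon^{d+1})}$ time (Theorem 4.3), which answers the question above. Another consequence is a polynomial-time approximation scheme (PTAS) for hitting balls of arbitrary radii by sites, provided their centers are among the sites.

2. *An efficient scheme for the Euclidean norm.* Here $k$-service has a deterministic $(1-\varepsilon)$-approximation in $2^{O(\varepsilon^{-(d+4)}\log(1/\varepsilon))}n^{O(1)}$ time (Theorem 5.5). The exponent of $n$ depends on neither $\varepsilon$ nor $d$.

3. *Nearly tight bounds for doubling metrics.* Suppose that $F=P$, all clients share one service function, and the doubling dimension is constant. For fixed $\varepsilon$, a $(1-\varepsilon)$-approximation takes $n^{O(\log n)}$ time (Theorem 6.1). Under the Satisfiability Hypothesis, the greedy ratio $1-1/e$ cannot be improved by a constant $\eta>0$ in $n^{(\log n)^{1-\eta}}$ time (Theorem 6.4).

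**Related work.** Local search is a PTAS for $k$-median and $k$-means in low dimensions [CKM19] and in doubling metrics [FRS19], and near-linear time schemes are known [CFS21]. These results use the smoothness of the objective. Our third result shows that the passage from $\mathbb R^d$ to doubling metrics can fail without it. Bandyapadhyay and Varadarajan [BV16] analyzed local search with $(1+\varepsilon)k$ centers for $k$-means, using Voronoi separators. In the plane, planarity yields a PTAS for hitting disks [MuR10] and for maximum coverage [CDRS18], with arbitrary sites. In higher dimensions, a PTAS for hitting set is known for objects of low density [HQ17]. Our balls need not have low density.

For small $k$, maximum coverage in bounded VC dimension has a parameterized approximation scheme, due to Badanidiyuru et al. [BKL12] and improved by Bhore et al. [BCM26]. We use their method as a subroutine.

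**Balanced divisions.** Voronoi separators are due to Bhattiprolu and Har-Peled [BhH16], and the divisions built from them appear in [CKM19, BH20]. A Voronoi separator must hit every ball that reaches both sides. For clustering, it suffices to hit the balls centered at clients. Our main geometric observation is that this can be done *by clients*, with a separator of the same size, $O(\alpha^{1-1/d})$ for $\alpha$ points. Distant clients are handled by the cone argument familiar from Besicovitch's covering theorem and from [Sto77, Yao82]. The passage from separators to divisions, and the balancing of the batches, follow [BH20].

**Paper organization.** Section 2 fixes notation. Section 3 constructs the divisions, and Section 4 applies them to local search. The efficient scheme is in Section 5, and doubling metrics are treated in Section 6.

## 2. Preliminaries

**Notations.** We write $\mathsf d(p,C)=\min_{c\in C}\mathsf d(p,c)$, and $\mathsf b(z,R)$ for the closed ball of radius $R$ around $z$. Throughout, $d\ge2$ is a constant and $\varepsilon\in(0,1/2]$. Hidden constants may depend on $d$, but not on the norm or on the functions. The exponent in $n^{O(1)}$ is absolute. The algorithms are given the distances and the values of the functions at these distances. For $k$-service, arithmetic on these numbers has unit cost.

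A metric space has *doubling dimension* at most $d$ if each of its balls is covered by $2^d$ of its balls of half the radius. Finite subsets of a $d$-dimensional normed space have doubling dimension $O(d)$.

### 2.1. Submodularity

Set $\rho(\emptyset)=0$. The profit is monotone and submodular: the *marginal value* $\nabla(c,C)=\rho(C\cup\{c\})-\rho(C)$ does not increase when $C$ grows. The following consequence is standard, see [BH20].

**Lemma 2.1.** *Given a non-empty set $C$ and $t\le|C|$, one can compute in polynomial time a subset of $t$ centers with profit at least $(t/|C|)\rho(C)$.*

Indeed, the losses caused by deleting single centers sum to at most $\rho(C)$, so one repeatedly deletes the cheapest center.

### 2.2. Separation with respect to the clients

**Definition 2.2.** A *client ball* is a ball centered at a point of $P$. A set $Z$ *separates* $X$ from $Y$ if every client ball that contains a point of $X$ and a point of $Y$ also contains a point of $Z$.

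**Definition 2.3.** The ball $\mathsf b(p,r)$ *crosses* $\mathsf b(z,R)$ if $|\mathsf d(p,z)-R|\le r$.

By the triangle inequality, a ball containing one point inside $\mathsf b(z,R)$ and one point outside it crosses $\mathsf b(z,R)$.

## 3. Divisions with guards from the input

In this section and the next, the sites lie in $\mathbb R^d$ with an arbitrary norm.

### 3.1. Guarding a sphere

**Lemma 3.1.** *For any $z\in\mathbb R^d$, $R>0$ and $\delta\in(0,1]$, there is a set $Z\subseteq P$ of size $O(\delta^{1-d})$ that hits every client ball that crosses $\mathsf b(z,R)$ and has radius at least $\delta R$.*

*Proof.* Assume that $z$ is the origin. Call a client $p$ *far* if $\|p\|\ge 2R$, and *near* otherwise.

Partition the unit sphere of the norm into $O(1)$ parts of diameter at most $1/2$. Group the far clients by the part containing $\hat p=p/\|p\|$, and add to $Z$ a client of smallest norm from each group. If $q$ is the client chosen from the group of $p$, then
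$$
\|p-q\|\le\bigl\|p-\|q\|\hat p\bigr\|+\|q\|\cdot\|\hat p-\hat q\|\le\|p\|-\|q\|+\frac{\|q\|}{2}\le\|p\|-R .
$$
A crossing ball centered at $p$ has radius at least $\|p\|-R$, so it contains $q$.

For a near client, let $t(p)=\bigl|\|p\|-R\bigr|\le R$. For each $\lambda=2^j\delta R\le R$, with $j=0,1,\dots$, consider the near clients with $t(p)\le2\lambda$. Add to $Z$ a maximal subset of them whose pairwise distances exceed $\lambda$. The balls of radius $\lambda/2$ around these points are disjoint, and lie in a shell whose volume is $O(\lambda R^{d-1})$ times that of the unit ball. Hence there are $O((R/\lambda)^{d-1})$ such points, and the sum over $j$ is $O(\delta^{1-d})$.

Finally, let $\mathsf b(p,r)$ be a crossing ball with $p$ near and $r\ge\delta R$. Then $r\ge x=\max(t(p),\delta R)$. One of the values of $\lambda$ satisfies $\lambda\le x<2\lambda$, and its subset has a point within distance $\lambda\le r$ of $p$. ∎

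### 3.2. A separator

**Lemma 3.2.** *Let $\alpha\ge3$ be an integer, and let $W$ be a multiset of at least $\alpha$ points, each of multiplicity at most two. There are $I\subseteq W$ and $S\subseteq P\cup W$ such that $\alpha\le|I|=O(\alpha)$, $|S|=O(\alpha^{1-1/d})$, and $S$ separates $I$ from $W\setminus I$.*

*Proof.* Let $\mathsf b(z,R_0)$ be a smallest ball that is centered at a point of $W$ and contains at least $\alpha$ points of $W$. Then $R_0>0$. The points of $W$ in $\mathsf b(z,3R_0)$ are covered by $O(1)$ balls of radius $R_0/2$ centered in $W$, so there are $O(\alpha)$ of them.

Put $\delta=\alpha^{-1/d}$. By averaging, there is $R\in[R_0,2R_0]$ such that only $O(\delta\alpha)$ points $x\in W$ satisfy $\bigl|\|x-z\|-R\bigr|\le\delta R_0$. Let $S$ consist of these points, together with the set given by Lemma 3.1 for $z$, $R$ and $\delta/2$. Then $|S|=O(\delta\alpha+\delta^{1-d})=O(\alpha^{1-1/d})$. Let $I=W\cap\mathsf b(z,R)$.

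Suppose that a client ball contains $x\in I$ and $y\in W\setminus I$, and that neither is in $S$. Then $\|x-y\|>2\delta R_0\ge\delta R$. The ball therefore has radius at least $\delta R/2$. It also crosses $\mathsf b(z,R)$, so it contains a point of $S$. ∎

### 3.3. From separators to divisions

**Theorem 3.3.** *Let $U\subseteq F$, and let the integer $\alpha$ exceed a sufficiently large constant. One can partition $U$ into (possibly empty) batches $B_1,\dots,B_m$, and choose boundaries $\partial_1,\dots,\partial_m\subseteq P\cup U$, so that:*

- *(A) $m\le1+2|U|/\alpha$, and $|B_i|+|\partial_i|=O(\alpha)$ for all $i$;*
- *(B) $\sum_i|\partial_i|=O(|U|/\alpha^{1/d})$;*
- *(C) $\partial_i$ separates $B_i$ from $U\setminus B_i$, for all $i$.*

*Proof.* We maintain a multiset of *original* points and *guards*, with at most one guard at each location. Initially $W_0=U$, and all points are original.

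In step $i$, if $|W_{i-1}|\ge\alpha$, apply Lemma 3.2 to obtain $I_i$ and $S_i$. Form $W_i$ by deleting $I_i$ and then placing a guard at each point of $S_i$ that has none. If $|W_{i-1}|<\alpha$, set $I_i=W_{i-1}$ and $S_i=\emptyset$, and let this be the last step. In both cases, $B_i$ consists of the original points of $I_i$, and $\partial_i$ consists of $S_i$ and the guards of $I_i$.

For large $\alpha$ we have $|S_i|\le\alpha/2$, so each step but the last shrinks the multiset by at least $\alpha/2$. This gives (A). Every guard is deleted once, so $\sum_i|\partial_i|\le2\sum_i|S_i|$, which gives (B).

For (C), take a client ball that meets $B_i$ and $B_j$, where $j\ne i$. If $j>i$, it meets both $I_i$ and $W_{i-1}\setminus I_i$, and hence $S_i$. If $j<i$, it meets $S_j$ for the same reason, so it contains a guard of $W_j$. Whenever a guard in the ball is deleted in a step $t<i$, the ball meets both $I_t$ and $B_i\subseteq W_{t-1}\setminus I_t$, and so it contains a guard of $W_t$. Thus the ball contains a guard of $W_{i-1}$. If this guard is in $I_i$, it belongs to $\partial_i$. Otherwise, the ball meets both $I_i$ and $W_{i-1}\setminus I_i$, and hence $S_i$. ∎

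## 4. Local search for arbitrary costs

Let $k'=\lfloor(1+\varepsilon)k\rfloor$, and let $\xi=O(1/\varepsilon^{d+1})$ be sufficiently large. If $k'\ge n$, return $F$. Otherwise, start with any set $L$ of $k'$ sites. In each round, replace $L$ by a cheapest set $L'$ of $k'$ sites with $|L\setminus L'|\le\xi$.

A round examines $n^{O(\xi)}$ sets and never increases the cost. The algorithm reads only the table of costs. It needs neither the coordinates nor the norm.

### 4.1. A gap yields a good exchange

**Lemma 4.1.** *Let $C^*$ be a set of $k$ sites, and let $L$ be a set of $k'$ sites with $\mathrm{cost}(L)\ge\mathrm{cost}(C^*)$. The set $L'$ produced by one round satisfies*
$$
\mathrm{cost}(L')-\mathrm{cost}(C^*)\le(1-1/k)\bigl(\mathrm{cost}(L)-\mathrm{cost}(C^*)\bigr).
$$

*Proof.* A set of fewer than $k'$ sites can be padded with sites of $L$ without raising its cost. So it suffices to exhibit a suitable set of at most $k'$ sites.

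Let $\alpha=\lceil c_0/\varepsilon^d\rceil$, for a large constant $c_0$. If $k<\alpha$, then $|L|\le\xi$, and $C^*$ itself is suitable. Assume now that $k\ge\alpha$, so that $k'-k\ge\varepsilon k/2$. Apply Theorem 3.3 to $U=L\cup C^*$. Since $|U|\le3k$, we get $m\le7k/\alpha\le k$ and $\sum_i|\partial_i|\le\varepsilon k/4$.

*Balancing the batches.* Let
$$
\sigma_i=|B_i\cap C^*|+|\partial_i|-|B_i\cap L| .
$$
Then $|\sigma_i|=O(\alpha)$ and $\sum_i\sigma_i\le-\varepsilon k/4$. The average $\bar\sigma$ is therefore at most $-\varepsilon\alpha/28$.

The numbers $\sigma_i-\bar\sigma$ sum to zero. Order them by always taking next a term whose sign is weakly opposite to that of the current prefix sum. All prefix sums then have absolute value $O(\alpha)$. Hence, on any run of $g$ consecutive indices, the $\sigma_i$ sum to at most $g\bar\sigma+O(\alpha)$. This is non-positive once $g\ge g_0$, for some $g_0=O(1/\varepsilon)$. Split the order into runs of length between $g_0$ and $2g_0$, using a single run if $m<g_0$.

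For each run $J$, define
$$
L^J=\Bigl(L\setminus\bigcup_{i\in J}B_i\Bigr)\cup\bigcup_{i\in J}\bigl((B_i\cap C^*)\cup\partial_i\bigr).
$$
This is a set of sites, because $P\subseteq F$. Since $\sum_{i\in J}\sigma_i\le0$, it has at most $k'$ elements. It omits $O(\alpha/\varepsilon)\le\xi$ sites of $L$.

*Summing the exchanges.* We claim that
$$
\sum_J\bigl(\mathrm{cost}(L^J)-\mathrm{cost}(L)\bigr)\le\mathrm{cost}(C^*)-\mathrm{cost}(L).\tag{4.1}
$$
Fix a client $p$. Let $x\in B_i$ and $y\in B_j$ be nearest points to $p$ in $L$ and in $C^*$, respectively. Put $a=\psi_p(\mathsf d(p,x))$ and $a^*=\psi_p(\mathsf d(p,y))$. A run not containing $i$ keeps $x$, and so does not raise the cost of $p$.

If $i$ and $j$ lie in the same run, that run provides $y$, and the total change for $p$ is at most $a^*-a$.

Otherwise, the run of $j$ provides both $x$ and $y$, and changes the cost of $p$ by at most $\min(a,a^*)-a$. The smallest ball around $p$ that contains $x$ and $y$ meets $\partial_i$, by Theorem 3.3(C). So the run of $i$ changes the cost of $p$ by at most $\max(a,a^*)-a$. These two bounds add up to $a^*-a$.

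Summing over the clients proves (4.1). There are at most $k$ runs, and the best one gives the lemma. ∎

### 4.2. The result

**Theorem 4.2.** *Let $P\subseteq F$ lie in a normed space of constant dimension $d$, with $|F|=n$. Let the functions $\psi_p$ be non-decreasing, with integer values in $[0,\Psi]$ at all client–site distances. One can compute a set of at most $(1+\varepsilon)k$ sites whose cost is at most that of every set of $k$ sites. The running time is $n^{O(1/\varepsilon^{d+1})}\log^{O(1)}(\Psi+2)$.*

*Proof.* Initially the cost exceeds the optimum by at most $n\Psi$. By Lemma 4.1, after $\lceil k\ln(n\Psi+1)\rceil$ rounds the excess is less than one. It is an integer, so it is at most zero. ∎

**Theorem 4.3.** *Let $P\subseteq F$ lie in a normed space of constant dimension $d$, with $|F|=n$. For any non-increasing service functions $\varphi_p\ge0$, a $(1-\varepsilon)$-approximation for $k$-service can be computed in $n^{O(1/\varepsilon^{d+1})}$ time.*

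*Proof.* Let $\mathrm{opt}$ be the optimal profit, and set $\psi_p=\varphi_p(0)-\varphi_p$. The excess in Lemma 4.1 is now $\mathrm{opt}-\rho(L)\le\mathrm{opt}$. After $\lceil k\ln(1/\varepsilon)\rceil$ rounds, $\rho(L)\ge(1-\varepsilon)\mathrm{opt}$. Lemma 2.1 reduces $L$ to $k$ centers of profit at least $(1-2\varepsilon)\mathrm{opt}$. Rescale $\varepsilon$. ∎

**Applications.** Suppose that each client $p$ requires a center within distance $r_p$.

- Charge one unit for each violated requirement, and try all values of $k$. This gives a PTAS for the smallest set of sites meeting all requirements. One special case is choosing the fewest points so that each unchosen point has one of its $t$ nearest neighbors chosen, with $t$ part of the input and ties counted as neighbors. Another is the minimum selective subset problem of nearest-neighbor classification [RWLI75], in which every point needs a center closer than all points of other classes.
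- For integer points under the Euclidean norm, charge the squared distance when the requirement holds, and a large penalty otherwise. This is individually fair $k$-means [MV20]. If $k$ sites can meet all requirements, then we find $(1+\varepsilon)k$ sites that do so with no violation of any radius and no loss in cost.

In Theorem 4.2, the running time cannot be improved to $f(\varepsilon)n^{O(1)}$, for computable $f$, unless $\mathsf{FPT}=\mathsf{W}[1]$. Indeed, taking $\varepsilon<1/k$ decides dominating set in unit disk graphs, which is $\mathsf W[1]$-hard [Mar06]. For $k$-service, such a running time is possible.

## 5. An efficient scheme for $k$-service

We split the instance into independent parts, each of which needs only a few carefully chosen centers. In this section the sites have constant doubling dimension, $1/\varepsilon$ is an integer, and $\mathrm{opt}$ is the optimal profit.

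### 5.1. Demands

A *demand* is a pair $(p,y)$ with $p\in P$ and $0<y\le\varphi_p(0)$. A site $c$ *meets* it if $\varphi_p(\mathsf d(p,c))\ge y$. The *weight* $w$ of a set of demands is its Lebesgue measure in $y$, summed over $p$. Thus $\rho(C)$ is the weight of the demands met by $C$.

The *radius* $r$ of $(p,y)$ is the largest distance $\ell$ between two sites, possibly zero, with $\varphi_p(\ell)\ge y$. The sites meeting the demand are exactly those in its *ball* $\mathsf b(p,r)$. There are at most $n^3$ pairs $(p,r)$, so all weights used below can be computed in polynomial time.

The instance has *guard number* $\Gamma\ge1$ for $\delta$ if the following holds for all $z\in F$ and $R>0$: some $\Gamma$ sites together meet every demand whose ball crosses $\mathsf b(z,R)$ and has radius at least $\delta R$. In a normed space, Lemma 3.1 gives $\Gamma=O(\delta^{1-d})$.

### 5.2. Computing a few good centers

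The next lemma follows the approach of [BKL12, BCM26]. We prove the form we need.

**Lemma 5.1.** *Given a set of sites in Euclidean $\mathbb R^d$, a set of demands, and an integer $t\ge1$, let $V$ be the largest weight that $t$ of these sites can meet. In $(t/\varepsilon)^{O(t/\varepsilon)}n^{O(1)}$ time, one can find at most $t$ of these sites that meet weight at least $(1-2\varepsilon)V$.*

*Proof.* Let $D_c$ be the set of demands met by $c$. Mapping the ball $\mathsf b(p,r)$ to $(p,\|p\|^2-r^2)$ turns each $D_c$ into a halfspace of $\mathbb R^{d+1}$. So these sets have VC dimension at most $d+2$.

By the packing lemma [Hau95], for any set $K$ of demands and any $\eta\le1/4$, at most $\eta^{-O(1)}$ sets $D_c$ can pairwise differ on more than $\eta\,w(K)/2$ of the weight of $K$. A maximal such family partitions the sites, in polynomial time, into $\eta^{-O(1)}$ *classes*, within each of which
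$$
w\bigl((D_c\triangle D_{c'})\cap K\bigr)\le\eta\,w(K).
$$
We take $\eta=\varepsilon^2/t$.

Let $c_1^*,\dots,c_t^*$ be optimal, and let $D^*$ be the set of demands they meet. Start with $K_0=\emptyset$. In round $i=0,\dots,1/\varepsilon-1$, form the classes for $K_i$ and guess the class of each $c^*_j$. For $j=1,\dots,t$, choose from that class the site $c_j$ that meets the most weight outside $K_i\cup D_{c_1}\cup\dots\cup D_{c_{j-1}}$. Set $K_{i+1}=K_i\cup\bigcup_jD_{c_j}$. Return the best solution seen in any round of any of the $(t/\varepsilon)^{O(t/\varepsilon)}$ sequences of guesses.

Consider the correct guesses. In some round $i$, the set $D^*\cap(K_{i+1}\setminus K_i)$ has weight at most $\varepsilon V$. Since $w(K_i)\le V/\varepsilon$, the sites of this round miss at most $t\eta\,w(K_i)\le\varepsilon V$ of the weight of $D^*\cap K_i$. Outside $K_i$, the site $c_j$ gains at least $w(D_{c_j^*}\setminus K_{i+1})$, because $c^*_j$ was available. These gains sum to at least $w(D^*\setminus K_{i+1})$. The total is at least $V-2\varepsilon V$. ∎

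### 5.3. Two greedy solutions

Order the sites greedily, each time appending one of largest marginal value. Let $A$ consist of the first $\lfloor\varepsilon k\rfloor$ sites, and $H$ of the first $\min(k/\varepsilon,n)$ sites. Put
$$
\mu=\max_{c\in F}\nabla(c,A)\qquad\text{and}\qquad\nu=\max_{c\in F}\nabla(c,H).
$$
If $\mu=0$ then $A$ is optimal, so assume that $\mu>0$.

**Lemma 5.2.** *We have $\varepsilon k\mu\le\mathrm{opt}$ and $\rho(H)\le\mathrm{opt}/\varepsilon$. Moreover, any set $C$ of at most $k$ sites can be extended, in polynomial time, to at most $k$ sites with profit at least $\rho(C)+(k-|C|)\nu-\varepsilon\,\mathrm{opt}$.*

*Proof.* Each of the first $\lfloor\varepsilon k\rfloor+1\le k$ greedy steps gains at least $\mu$, which gives the first bound. The second holds because $H$ is a union of $1/\varepsilon$ sets of at most $k$ sites.

For the last claim we may assume that $\nu>0$, so $|H|=k/\varepsilon$. Assign to each site of $H$ the demands that it is the first to meet in the greedy order. These sets are disjoint, and each has weight at least $\nu$. Their parts already met by $C$ weigh at most $\mathrm{opt}$ in total. Add the $k-|C|$ sites for which this part is lightest. Their parts weigh at most $(k/|H|)\,\mathrm{opt}=\varepsilon\,\mathrm{opt}$. ∎

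Call a demand *live* if $A$ does not meet it. Every site meets live demands of weight at most $\mu$. For a client $p$, let $\omega(p)$ be the weight of its live demands that are met by $H$. Extend $\omega$ additively to sets of sites, with value zero on non-clients. Then $\omega(F)\le\mathrm{opt}/\varepsilon$. Also $\omega(p)\le\mu$, since the site $p$ meets all its own demands.

### 5.4. Splitting the sites

A partition of $F$ *cuts* a demand if the sites meeting it do not all lie in one part.

**Lemma 5.3.** *Let $\delta=\varepsilon/c_1$ for a sufficiently large constant $c_1$, and suppose that a guard number $\Gamma$ for $\delta$ is given. One can compute in polynomial time $O(n^2)$ partitions of $F$ such that:*

- *(A) every part $F_i$ of every partition has $\omega(F_i)=O(\Gamma\mu/\varepsilon^2)$;*
- *(B) for every set $C$ of at most $k$ sites, one of the partitions cuts at most $2\varepsilon\,\mathrm{opt}$ of the weight of the live demands met by $C$.*

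*Proof.* Put $\alpha=\Gamma\mu/\varepsilon^2$ and $Q_1=F$. While $\omega(Q_i)\ge\alpha$, let $\mathsf b(z_i,R_i)$ be a smallest ball centered at a site with $\omega(Q_i\cap\mathsf b(z_i,R_i))\ge\alpha$, and set $Q_{i+1}=Q_i\setminus\mathsf b(z_i,R_i)$. The number $m$ of balls is at most $\omega(F)/\alpha$, so
$$
m\,\Gamma\mu\le\varepsilon\,\mathrm{opt}.\tag{5.1}
$$
Since $\alpha>\mu$, all radii are positive. By the minimality of $R_i$ and the doubling property,
$$
\omega\bigl(Q_i\cap\mathsf b(z,8R_i)\bigr)=O(\alpha)\qquad\text{for every }z\in F.\tag{5.2}
$$

For $u\in[1,2]$, let $F_i$ consist of the sites in $\mathsf b(z_i,uR_i)$ that are not in an earlier part, and let $F_{m+1}$ hold the remaining sites. As $u$ varies, we get $O(n^2)$ different partitions. We have $F_i\subseteq Q_i\cap\mathsf b(z_i,2R_i)$ and $F_{m+1}\subseteq Q_{m+1}$, which proves (A).

If a demand with ball $\mathsf b(p,r)$ is cut, then $r>0$ and the ball crosses some $\mathsf b(z_i,uR_i)$. There are two cases.

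*Large balls: $r\ge\delta uR_i$.* For each $i$, all such demands are met by $\Gamma$ sites, so the live ones weigh at most $\Gamma\mu$. By (5.1), the total is at most $\varepsilon\,\mathrm{opt}$ for every $u$.

*Small balls: $r<\delta uR_i$.* This requires
$$
R_i>r/(2\delta)\qquad\text{and}\qquad\mathsf d(p,z_i)\le3R_i .
$$
For any $x>0$, only $O(1)$ such indices have $R_i\in[x,2x)$. Indeed, each of them removes $\omega$-weight at least $\alpha$ from $\mathsf b(p,8x)$, and (5.2) applies at the first of them. For a uniformly random $u$, the probability of crossing $\mathsf b(z_i,uR_i)$ is at most $2r/R_i$. Summing a geometric series, this case occurs for a fixed demand with probability $O(\delta)\le\varepsilon$.

The demands met by $C$ weigh at most $\mathrm{opt}$, so averaging over $u$ proves (B). ∎

### 5.5. Combining the parts

**Lemma 5.4.** *In the setting of Lemma 5.3, there is $T=O(\Gamma/\varepsilon^4)$ with the following property. One can compute at most $k$ sites of profit at least $(1-7\varepsilon)\mathrm{opt}$, using $n^{O(1)}$ time and $n^{O(1)}$ calls, each with $t\le T$, to a procedure with the approximation guarantee of Lemma 5.1.*

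*Proof.* Choose $T$ to be at least $\omega(F_i)/(\varepsilon^2\mu)$ for all parts. We run the following on every partition, and keep the best result.

For $X\subseteq F_i$, let $w_i(X)$ be the weight of the live, uncut demands met by $X$. Different parts count disjoint sets of demands. For each $i$ and $0\le t\le\min(T,k)$, compute a set $C_{i,t}\subseteq F_i$ of at most $t$ sites that maximizes $w_i$ within a factor $1-2\varepsilon$. By dynamic programming, choose budgets $t_i$ with $\sum_it_i\le k-|A|$ that maximize
$$
\Phi=\sum_i\bigl(w_i(C_{i,t_i})-\nu t_i\bigr).
$$
Extend $A\cup\bigcup_iC_{i,t_i}$ using Lemma 5.2. The resulting profit is at least
$$
\rho(A)+\Phi+(k-|A|)\nu-\varepsilon\,\mathrm{opt}.\tag{5.3}
$$

We now bound $\Phi$. By Lemma 2.1, some set $C^*$ of $k-|A|$ sites has profit at least $(1-\varepsilon)\mathrm{opt}$. Take the partition that Lemma 5.3(B) provides for $C^*$. Then
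$$
\rho(A)+\sum_iw_i(C^*\cap F_i)\ge(1-3\varepsilon)\mathrm{opt}.\tag{5.4}
$$
From each set $C^*\cap F_i$, repeatedly delete a site whose removal lowers $w_i$ by at most $\nu+\varepsilon^2\mu$. Let $X_i$ be what remains. Each deletion lowers the quantity $w_i(X)-\nu|X|$ by at most $\varepsilon^2\mu$. The total loss is at most $k\varepsilon^2\mu\le\varepsilon\,\mathrm{opt}$.

For each site of $X_i$, the live, uncut demands that it alone in $X_i$ meets weigh more than $\nu+\varepsilon^2\mu$. At most $\nu$ of this weight is missed by $H$. The clients of these demands lie in $F_i$, because a client meets its own demands. Therefore $|X_i|\,\varepsilon^2\mu\le\omega(F_i)$, and so $|X_i|\le T$.

The budgets $t_i=|X_i|$ are thus considered by the dynamic program. Since $\sum_iw_i(X_i)\le\mathrm{opt}$, we get
$$
\Phi\ge\sum_i\bigl(w_i(X_i)-\nu|X_i|\bigr)-2\varepsilon\,\mathrm{opt}\ge\sum_iw_i(C^*\cap F_i)-(k-|A|)\nu-3\varepsilon\,\mathrm{opt}.
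$$
Together with (5.3) and (5.4), this proves the lemma. ∎

### 5.6. The result

In Euclidean space, $\Gamma=O(\varepsilon^{1-d})$, and so $T=O(\varepsilon^{-(d+3)})$. Lemmas 5.1 and 5.4 give the following, after rescaling $\varepsilon$.

**Theorem 5.5.** *Let $P\subseteq F$ lie in Euclidean space of constant dimension $d$, with $|F|=n$. For any non-increasing service functions $\varphi_p\ge0$, a $(1-\varepsilon)$-approximation for $k$-service can be computed deterministically in $2^{O(\varepsilon^{-(d+4)}\log(1/\varepsilon))}n^{O(1)}$ time.*

## 6. Doubling metrics

In this section $F=P$, and all clients have the same service function $\varphi$. A doubling metric has no cones, and each scale of distances may need its own guards. Only logarithmically many scales matter, however.

### 6.1. A quasi-polynomial scheme

**Theorem 6.1.** *Let $F=P$ be an $n$-point metric of constant doubling dimension $d$, with a common service function. A $(1-\varepsilon)$-approximation for $k$-service can be computed in $n^{O(\varepsilon^{-(d+5)}\log(n/\varepsilon))}$ time.*

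*Proof.* We may assume that $\varphi(0)=1$, so $\mathrm{opt}\ge1$. Replace the values of $\varphi$ below $\varepsilon/n$ by zero, and round the others down to powers of $1+\varepsilon$. Every solution loses at most $2\varepsilon\,\mathrm{opt}$. The demands now have only $O(\varepsilon^{-1}\log(n/\varepsilon))$ distinct radii.

Fix one such radius $r\ge\delta R$. If $\mathsf b(p,r)$ crosses $\mathsf b(z,R)$, then $p\in\mathsf b(z,2r/\delta)$. This ball is covered by $O(\delta^{-d})$ balls of radius $r$, whose centers meet all these demands. Hence $\Gamma=O(\varepsilon^{-(d+1)}\log(n/\varepsilon))$. Apply Lemma 5.4, answer each call by exhaustive search in $n^{O(T)}$ time, and rescale $\varepsilon$. ∎

### 6.2. Many scales can encode any set system

Let $b=2^\beta$ for an integer $\beta\ge1$. Define $\varphi_b(\ell)=b^{-j}$, where $j\ge0$ is the least integer with $\ell\le b^j$. This is $\min(1,1/\ell)$, rounded down to a power of $b$.

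**Lemma 6.2.** *Let $S_1,\dots,S_m\subseteq E$ be sets, not all empty, and let $\mathrm{cov}$ be the largest size of a union of at most $k$ of them. Put $s=11bk$. There is a Euclidean point set $P$ of doubling dimension at most $4$ and size $n\le3m|E|b^s$, computable in $n^{O(1)}$ time, whose optimal $k$-service profit under $\varphi_b$ satisfies*
$$
\mathrm{cov}\le\frac{\mathrm{opt}}{sm}\le\mathrm{cov}+\frac{2|E|}{b}.
$$

*Proof.* Take a point $c_i$ for each set $S_i$. For each $j=1,\dots,s$, take a set $P_j$ consisting of $mb^j$ copies of every element of $E$. These points form $P$. Call $c_i$ and a copy of an element *linked* if the element belongs to $S_i$.

*The metric.* We place the points at distinct leaves of a complete $4$-ary tree. The root has level $\beta s$, and levels drop by one toward the leaves, which have level $-\lceil\log_4n\rceil$. Put the points $c_i$ below the leftmost node of level $0$. Put $P_j$ below the second child of the leftmost node of level $\beta j$. Spread $P_j$ evenly in that subtree, so that siblings hold numbers of points that differ by at most one.

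Let $h(x,y)$ be the level of the lowest common ancestor of $x\ne y$, and let $h_0$ be the level just above the leaves. Let $\tau=4^{h_0}/\Lambda$, where $\Lambda\ge1$ is the number of linked pairs. Define
$$
\mathsf d(x,y)^2=\begin{cases}4^{h(x,y)}&\text{if }x,y\text{ are linked},\\4^{h(x,y)}+\tau&\text{otherwise.}\end{cases}
$$

*The metric is Euclidean.* For any partition of $P$, the indicator that $x$ and $y$ lie in different parts is a squared Euclidean distance: send the parts to orthogonal vectors of length $1/\sqrt2$. Non-negative combinations of such indicators are again squared Euclidean distances, by concatenating coordinates. For $x\ne y$ we have
$$
\mathsf d(x,y)^2=\sum_{t\ge h_0}3\cdot4^t\,[h(x,y)>t]\;+\;\tau\;+\;\tau\sum_{\text{linked pairs }f}[\{x,y\}\ne f].
$$
The three terms come from the partitions by ancestors at level $t$, the partition into singletons, and the partitions whose only non-singleton part is $f$. A positive rational is a sum of rational squares, whose number is linear in its bit length. So rational coordinates can be computed in $n^{O(1)}$ time.

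*The metric is doubling.* We have $2^{h(x,y)}\le\mathsf d(x,y)\le\sqrt2\cdot2^{h(x,y)}$. A ball of radius $r$ with more than one point therefore lies below a node of some level $h\le\log_2r$. The subtree of this node splits into at most $16$ subtrees, each of diameter at most $\sqrt2\cdot2^{h-2}\le r/2$.

*The profit.* A point of $P_j$ that is linked to $c_i$ is at distance exactly $b^j$ from it, and receives service $b^{-j}$. So each covered element yields profit $m$ at each of the $s$ scales. This gives the lower bound.

For the upper bound, fix any $k$ centers. The points $c_i$ earn at most $m$ in total. Points served by a linked center earn at most $sm\cdot\mathrm{cov}$. An unlinked center outside $P_j$ is at distance more than $b^j$ from a point of $P_j$. So points served by such centers earn at most $sm|E|/b$.

It remains to bound the service that a center $x\in P_j$ gives to $P_j$, all of whose points are within distance $b^j$ of $x$. For $0\le i\le j$, the points within distance $b^i$ share the ancestor of $x$ at level $\beta i$. Because $P_j$ is spread evenly, it has at most $4|P_j|b^{-2(j-i)}+1$ such points. As $|P_j|=m|E|b^j$, the service is at most
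$$
\sum_{i=0}^jb^{-i}\bigl(4|P_j|b^{-2(j-i)}+1\bigr)\le8m|E|+2 .
$$
Finally, $m+k(8m|E|+2)\le11km|E|=sm|E|/b$. ∎

### 6.3. The result

The *Satisfiability Hypothesis* (SH) of Stearns and Hunt [SH90] is equivalent to the statement that, for every constant $\eta>0$, no deterministic algorithm decides 3SAT formulas of size $M$ in $2^{O(M^{1-\eta})}$ time. It is not affected by the recent refutations of the Exponential Time Hypothesis. See [MIT26] for both facts.

We need Feige's gap [Fei98] with an almost linear budget. This is a known consequence of short PCPs, and Appendix A gives the proof.

**Lemma 6.3.** *For every constant $\eta>0$, a 3SAT formula of size $M$ can be mapped in polynomial time to a set system and an integer $K\le M^{1+o(1)}$ with the following property. If the formula is satisfiable, then $K$ sets cover all elements. Otherwise, any $K$ sets cover at most a fraction $1-1/e+\eta$ of them.*

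**Theorem 6.4.** *Assume SH. For every $\eta\in(0,1/e)$ there is a constant $b$ such that no deterministic algorithm computes a $(1-1/e+\eta)$-approximation for $k$-service in $n^{O((\log n)^{1-\eta})}$ time. This holds even if $F=P$ is a Euclidean point set of doubling dimension at most $4$, with unbounded ambient dimension, and all clients use $\varphi_b$.*

*Proof.* Apply Lemma 6.3 with $\eta/4$. We may assume that $K$ exceeds any fixed constant, since otherwise exhaustive search decides the formula. Let $k=\lceil\sqrt K\rceil$. Form a new system on the same elements $E$, whose $m=M^{O(k)}$ sets are the unions of at most $k$ old sets.

If the formula is satisfiable, then $k$ new sets cover $E$. Otherwise, $k$ new sets involve at most $k^2$ old sets. By the argument of Lemma 2.1, they cover at most a fraction
$$
(k^2/K)(1-1/e+\eta/4)\le1-1/e+\eta/2 .
$$

Apply Lemma 6.2 with a power of two $b>4/\eta$. In the first case $\mathrm{opt}\ge sm|E|$, and in the second $\mathrm{opt}<(1-1/e+\eta)\,sm|E|$. So the assumed algorithm decides the formula. Since $\log n=O(k\log M)\le M^{1/2+o(1)}$, the total time is
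$$
2^{O((\log n)^{2-\eta})}\le2^{M^{1-\eta/2+o(1)}},
$$
contradicting SH. ∎

## 7. Discussion

The approximation schemes in Sections 4 and 5 depend on one property of normed spaces: among the distant clients in a narrow cone, the closest one guards all the others. Doubling metrics can lack this property, and Theorem 6.4 shows that the resulting logarithm in the exponent is essentially necessary under SH.

Theorem 5.5 uses the Euclidean norm only to bound a VC dimension. We do not know whether a running time of $f(\varepsilon)n^{O(1)}$ is possible uniformly over all norms on $\mathbb R^d$. We also do not know the best exponent in Theorem 4.2. Finally, our lower bound uses a service function with jumps at many scales. It would be interesting to characterize the service functions that admit a PTAS in every metric of constant doubling dimension.

## A. Maximum coverage with an almost linear budget

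We use the following theorem of Moshkovitz and Raz [MoR10], in the biregular form stated in [Mos15].

**Theorem A.1.** *For every constant $\gamma>0$, a 3SAT formula of size $M$ can be mapped in polynomial time to a biregular bipartite multigraph with sides $U,V$ and at most $M^{1+o(1)}$ edges, alphabets $\Sigma_U,\Sigma_V$ of constant size, and a (possibly partial) map $\pi_f:\Sigma_U\to\Sigma_V$ for each edge $f$. A labeling satisfies $f=uv$ if $\pi_f$ sends the label of $u$ to the label of $v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\gamma$ of them.*

*Proof of Lemma 6.3.* The reduction is Feige's [Fei98]; see also [CGK+19]. Fix a large constant $q$. The elements are the tuples $(v,f_1,\dots,f_q,\chi)$, where $v\in V$, each $f_i=u_iv$ is an edge at $v$, and $\chi:\Sigma_V\to\{1,\dots,q\}$. There is a set for each pair $(u,x)\in U\times\Sigma_U$. It contains the tuple if $u_i=u$ and $\chi(\pi_{f_i}(x))=i$ for some $i$. Let $K=|U|$.

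Given a labeling that satisfies all edges, take the set of each $u\in U$ with its label. If $v$ has label $y$, then a tuple at $v$ is covered through the index $i=\chi(y)$.

Now suppose that the formula is unsatisfiable. Any $K$ sets define lists $X_u\subseteq\Sigma_U$ of average size at most one. Choose a uniformly random element, and put $Y_i=\pi_{f_i}(X_{u_i})$. By biregularity, each $u_i$ is uniform in $U$.

Let $\theta=\Pr[Y_1\cap Y_2\ne\emptyset]$ and $t=\gamma^{-1/3}$. Label each $u$ by a random member of $X_u$. Label each $v$ by a random member of $\pi_f(X_u)$, for a random edge $f=uv$. Use arbitrary labels when these sets are empty. By Markov's inequality, $|X_{u_1}|$ and $|X_{u_2}|$ are both at most $t$, except with probability $2/t$. So the expected fraction of satisfied edges is at least $(\theta-2/t)/t^2$. This is at most $\gamma$, and hence $\theta\le3\gamma^{1/3}$.

If $Y_1,\dots,Y_q$ are pairwise disjoint, the probability over $\chi$ that the tuple is uncovered is $(1-1/q)^{\sum_i|Y_i|}$. Since $\mathbb E\sum_i|Y_i|\le q$, Jensen's inequality shows that the uncovered fraction is at least
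$$
(1-1/q)^q-q^2\theta\ge(1-1/q)^q-3q^2\gamma^{1/3}.
$$
Choosing $q$ large and then $\gamma$ small makes this at least $1/e-\eta$. ∎
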